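# A Short Proof of the Robustness of Mixture Models to Hidden Markov Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pouzo, Psaradakis and Sola (2025) showed that, when a mixture regression with independent regimes is fitted to data with covariate-dependent Markov regimes, the true outcome parameters maximize the expected quasi-log-likelihood. This note proves their theorem, with no added assumptions, by bounding a single expectation and applying $\ln x\le x-1$. The proof needs no lemmas and no facts about Kullback–Leibler information. The same bound leads to uniqueness and, under explicit regularity conditions, to strong consistency, without any asymptotic theory for hidden Markov models. Two examples show that both ingredients of the proof can be recovered from its conclusion.

*Key words and phrases*: Consistency; hidden Markov model; identifiability; likelihood ratio; mixture model; quasi-maximum-likelihood.

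## 1. Introduction

A quasi-maximum-likelihood (QML) estimator typically converges to a maximizer of the expected quasi-log-likelihood, whether or not the model contains the data-generating process (DGP) (White, 1982). To show that a misspecification is harmless, one must therefore locate this maximizer. For hidden Markov models (HMMs), the idea of fitting a mixture as if the regimes were independent goes back to Lindgren (1978). It was extended to blocks of observations by Rydén (1994), and used for testing by Cho and White (2007) and Dannemann and Holzmann (2008).

Pouzo, Psaradakis and Sola (2025), henceforth PPS, allow the transition probabilities to depend on observed variables. Their main theorem says that the true outcome parameters, with the stationary regime probabilities as weights, form a maximizer. They prove it by deriving the true conditional density of the response and invoking the characterization of the minimizers of Kullback–Leibler information. Convergence of the estimator is taken from the general theory for Markov-switching models in Pouzo, Psaradakis and Sola (2022).

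This note proves the theorem directly: the quasi-likelihood ratio at one date has mean at most one, and the logarithm lies below its tangent. Both devices are classical. They come from the textbook proof of Gibbs' inequality and from the approach of Wald (1949), reviewed for mixtures by Chen (2017). The proof in PPS is already brief, and what is offered here is an argument with fewer steps and prerequisites, not a new principle. The saving is larger for the resulting consistency statement, which no longer relies on the 2022 paper.

Section 2 gives the framework, the proof and its consequences. Section 3 contains the examples, and Section 4 concludes. The proof of Theorem 1 uses nothing that comes after it.

## 2. Framework, Results and Discussion

### 2.1 DGP and Model

Let $X_t=(Y_t,Z_t,W_t)\in\mathbb R^3$ be observed and let $S_t\in\mathbb S=\{1,\dots,d\}$, $d\ge2$, be hidden. Write $X_0^t=(X_0,\dots,X_t)$, and similarly $S_0^t$. The following conditions, for $t\ge1$, are contained in Assumptions 1–4 of PPS.

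1. Given $(X_0^{t-1},S_0^{t-1})$, the regime $S_t$ has probabilities $Q_*(s|Z_{t-1},S_{t-1})>0$.

2. The process $\{(Z_t,S_t)\}_{t\ge0}$ is stationary, with marginal law $\nu_{ZS}$.

3. The response is
$$Y_t=\mu^*(S_t)+\gamma^*(S_t)W_t+\sigma^*(S_t)U_t,\qquad \sigma^*>0.$$
Given $(X_0^{t-1},S_0^t,W_t)$, the noise $U_t$ has a fixed density $f$ with mean zero and variance one.

4. The law of $W_t$ given $(X_0^{t-1},S_0^t)$ is a function of $W_{t-1}$ alone, and $W_t$ is independent of $(Z_{t-1},S_{t-1})$. The marginal law of $W_t$ is $\nu_W$.

The fitted model treats the regimes as independent draws with positive probabilities $\vartheta_s$ that sum to one. Its parameter is $\theta=(\pi(s),\vartheta_s)_{s\in\mathbb S}$, where $\pi(s)=(\mu(s),\gamma(s),\sigma(s))$ and $\sigma(s)>0$. Its conditional density is
$$p_\theta(y|w)=\sum_{s}\vartheta_s\,p_\pi(y|w,s),\qquad p_\pi(y|w,s)=\frac1{\sigma(s)}f\!\left(\frac{y-\mu(s)-\gamma(s)w}{\sigma(s)}\right).$$
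Define $\theta_*=(\pi^*(s),\vartheta_s^*)_{s\in\mathbb S}$ by
$$\pi^*=(\mu^*,\gamma^*,\sigma^*),\qquad \vartheta_s^*=\mathbb E_{\nu_{ZS}}[Q_*(s|Z,S)]=\mathbb E[Q_*(s|Z_0,S_0)],$$
where $\mathbb E$ denotes expectation under the DGP. The parameter space $\Theta$ is compact and contains $\theta_*$.

### 2.2 QML Estimation

The sample and population criteria are
$$\ell_T(\theta)=\frac1T\sum_{t=1}^T\ln p_\theta(Y_t|W_t),\qquad L(\theta)=\mathbb E[\ln p_\theta(Y_1|W_1)],$$
where $L$ may take infinite values. The following is Theorem 1 of PPS.

**Theorem 1.** *Under Assumptions 1–4, $\theta_*$ is a pseudo-true parameter: it maximizes $L$.*

*Proof.* Fix $\theta$. Let $r_\theta(y,w)=p_\theta(y|w)/p_{\theta_*}(y|w)$, set to zero where the denominator vanishes, and let $R_\theta=r_\theta(Y_1,W_1)$. By Assumption 4, $S_1$ and $W_1$ are independent given $(X_0,S_0)$. Averaging over $Y_1$ and then over $S_1$ therefore gives
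$$
\begin{aligned}
\mathbb E R_\theta&=\sum_s\mathbb E\left[Q_*(s|Z_0,S_0)\int r_\theta(y,W_1)\,p_{\pi^*}(y|W_1,s)\,dy\right]\\
&=\mathbb E\int r_\theta(y,W_1)\,p_{\theta_*}(y|W_1)\,dy\ \le\ \mathbb E\int p_\theta(y|W_1)\,dy=1.
\end{aligned}\tag{1}
$$
In the second equality, $Q_*(s|Z_0,S_0)$ is replaced by its mean $\vartheta_s^*$, because it is independent of $W_1$. Almost surely, $p_{\theta_*}(Y_1|W_1)\ge\vartheta^*_{S_1}f(U_1)/\sigma^*(S_1)>0$, so $\ln x\le x-1$ yields
$$\ln p_\theta(Y_1|W_1)\le\ln p_{\theta_*}(Y_1|W_1)+R_\theta-1.\tag{2}$$
Taking expectations gives $L(\theta)\le L(\theta_*)$. ∎

The statement of the theorem, here as in PPS, presupposes that the expectations exist. This conceals no restriction. With $c=\min_s\vartheta_s^*/\sigma^*(s)$, the inequality $\ln x\le x$ gives
$$-\ln p_{\theta_*}(Y_1|W_1)\le-\ln c-\ln f(U_1)\le-\ln c+U_1^2+\frac{e^{-U_1^2}}{f(U_1)}.\tag{3}$$
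The right side is integrable, so $L(\theta_*)$ exists in $(-\infty,\infty]$. If it is infinite, it cannot be exceeded. If it is finite, (1) and (2) show that every $L(\theta)$ exists in $[-\infty,\infty)$.

The other maximizers can be read off from the same calculation. The first two equalities in (1) hold with any nonnegative measurable function in place of $r_\theta$, so $p_{\theta_*}$ is the true conditional density of $Y_1$ given $W_1$. The Kullback–Leibler function of PPS is thus $H^*(\theta)=-\mathbb E\ln R_\theta$. Let $\Theta_*$ be the set of its minimizers in $\Theta$. Call $\theta_*$ *identified* if $R_\theta=1$ almost surely only when $\theta$ is a relabelling of $\theta_*$.

**Corollary 1.** *We have $\Theta_*=\{\theta\in\Theta:R_\theta=1\text{ a.s.}\}$. In particular, $\theta_*$ minimizes $H^*$, and does so uniquely up to relabelling if it is identified. If $L(\theta_*)<\infty$, then $\Theta_*$ is also the set of maximizers of $L$.*

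*Proof.* Write
$$H^*(\theta)=\mathbb E[R_\theta-1-\ln R_\theta]+(1-\mathbb ER_\theta).$$
Both terms are nonnegative, and both vanish exactly when $R_\theta=1$ almost surely, as happens at $\theta_*$. If $L(\theta_*)$ is finite, then $H^*=L(\theta_*)-L$. ∎

Now let $\hat\theta_T\in\Theta$ satisfy $\ell_T(\hat\theta_T)\ge\sup_\Theta\ell_T-\eta_T$, where $\eta_T\to0$. Since $\ell_T$ averages a fixed function of one observation, the covering argument of Wald (1949) applies directly. The only substantial result it needs is Birkhoff's theorem: the averages of a stationary ergodic sequence with integrable positive part converge almost surely to its mean, which may be $-\infty$.

**Corollary 2.** *Suppose also that $\{(Y_t,W_t)\}_{t\ge1}$ is stationary and ergodic, and that $f$ is bounded and continuous. Then $\operatorname{dist}(\hat\theta_T,\Theta_*)\to0$ almost surely.*

*Proof.* The scales are bounded away from zero on $\Theta$, so the densities $p_\theta$ are uniformly bounded. By (3), $\sup_\Theta\ln R_\theta$ then has an integrable upper bound. For an open ball $B$, put $g_B=\sup_{\theta\in B\cap\Theta}\ln r_\theta$, which is measurable by continuity in $\theta$.

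Fix $\epsilon>0$ and let $K=\{\theta\in\Theta:\operatorname{dist}(\theta,\Theta_*)\ge\epsilon\}$, which we may assume nonempty. As $B$ shrinks to a point $\theta\in K$, monotone convergence gives $\mathbb Eg_B(Y_1,W_1)\downarrow-H^*(\theta)<0$. The compact set $K$ is therefore covered by finitely many balls $B_j$ with $\mathbb Eg_{B_j}(Y_1,W_1)<0$. By Birkhoff's theorem, almost surely,
$$\limsup_{T\to\infty}\,\sup_{\theta\in K}\,[\ell_T(\theta)-\ell_T(\theta_*)]\le\max_j\mathbb Eg_{B_j}(Y_1,W_1)<0.$$
Since $\ell_T(\hat\theta_T)-\ell_T(\theta_*)\ge-\eta_T$, eventually $\hat\theta_T\notin K$. ∎

The hypotheses of Corollary 2 take the place of the regularity conditions that PPS import from their 2022 paper. No claim is made that either set of conditions contains the other. Here $W_t$ need not have any moments, and $f$ may vanish.

### 2.3 Discussion on the Identifiability Condition

Identifiability plays no part in Theorem 1, but it is needed to turn Corollary 2 into consistency for $\theta_*$. The criterion below, and the idea of averaging in its proof, are due to Holzmann, Munk and Stratmann (2004). See also Holzmann, Munk and Gneiting (2006) and Lemma 1 of PPS. Averaging a squared modulus avoids having to eliminate the coefficients one at a time.

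**Lemma 1.** *Suppose that the characteristic function $\varphi$ of $f$ satisfies $\varphi(a\tau)/\varphi(b\tau)\to0$ as $\tau\to\infty$ whenever $a>b>0$. Suppose also that the triples $\pi^*(s)$ are distinct and that $\nu_W$ is not concentrated on a finite set. Then $\theta_*$ is identified.*

*Proof.* Let $R_\theta=1$ almost surely. For $\nu_W$-almost every $w$, the densities $p_\theta(\cdot|w)$ and $p_{\theta_*}(\cdot|w)$ agree almost everywhere on the set where the latter is positive. As both integrate to one, they agree almost everywhere. For such $w$, taking Fourier transforms and collecting equal triples gives
$$\sum_jc_j\,e^{\mathrm i\tau(\mu_j+\gamma_jw)}\varphi(\sigma_j\tau)=0\qquad(\tau\in\mathbb R).$$
The sum runs over the distinct triples $(\mu_j,\gamma_j,\sigma_j)$ whose total weights under $\theta$ and $\theta_*$ differ, and $c_j\ne0$ is the difference.

Suppose the sum is nonempty, and let $J$ index the terms with the smallest scale $\sigma_0$. Two distinct lines meet at most once, so $w$ can be chosen to make the numbers $m_j=\mu_j+\gamma_jw$, $j\in J$, distinct. Division by $\varphi(\sigma_0\tau)$ shows that $g(\tau)=\sum_{j\in J}c_je^{\mathrm i\tau m_j}$ tends to zero as $\tau\to\infty$. But expanding the square gives
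$$\frac1n\int_0^n|g(\tau)|^2\,d\tau\to\sum_{j\in J}c_j^2>0,$$
a contradiction. Thus $\theta$ and $\theta_*$ give the same weight to every triple. Since $\theta_*$ has $d$ distinct triples of positive weight, $\theta$ is a relabelling of it. ∎

The last two hypotheses are not stated in Lemma 1 of PPS, but some such conditions are required. If two true triples coincide, only the sum of their weights is determined. If $W_1\in\{-1,1\}$, then, with equal weights and scales, the regression lines $(w,-w)$ and $(1,-1)$ give the same mixture, even for Gaussian $f$. Hennig (2000) studies failures of this second kind.

### 2.4 Discussion on the Main Theorem

The proof in PPS has five steps:

1. It passes to the Kullback–Leibler function.
2. It writes the true conditional density with weights $\Pr(S_1=s\mid W_1=w)$.
3. It asserts that these weights do not depend on $w$.
4. It evaluates them.
5. It quotes the description of the Kullback–Leibler minimizers and checks that $\theta_*$ fits it.

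The proof above rests on the same underlying fact, that the mixture is correctly specified at a single date. However, steps 2–4 reduce to one factorization of an expectation in (1), and steps 1 and 5 are replaced by the pointwise bound (2). Neither the independence in step 3 nor the information inequality in step 5 is left for the reader to supply.

The proof does not use compactness, smoothness, linearity of the regression or the dynamics of $Z_t$, and it applies unchanged to vector covariates. It also shows where lagged responses cause trouble. If $W_1=Y_0$, then $W_1$ generally depends on $S_0$, and $Q_*(s|Z_0,S_0)$ cannot be replaced by its mean in (1). This accords with the inconsistency found by Carter and Steigerwald (2012) in autoregressive models.

## 3. Analytical Examples

The proof has two ingredients: the tangent inequality, and the independence of $S_1$ and $W_1$ that is implicit in (1). The examples below recover each from the conclusion of the theorem. In both, $f$ is uniform on $[-\sqrt3,\sqrt3]$, so that $V=U_1/\sqrt{12}$ is uniform on $[-\frac12,\frac12]$.

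Fix a regime $s$, and put $I=\mathbf 1\{S_1=s\}$ and $v=\mathbb EI\in(0,1)$. We hold $\pi=\pi^*$, give regime $s$ weight $u$, and rescale the other weights proportionally. The set $\Theta$ is taken large enough to contain the points being compared.

**The tangent inequality.** Take independent regimes and $Y_1=2I+V$. Regime $s$ does not overlap the others, so $L=v\ln u+(1-v)\ln(1-u)$. For $x>0$ and small $v$, Theorem 1 with $u=xv$ gives
$$\ln x+\frac{1-v}{v}\ln\frac{1-xv}{1-v}\le0.$$
Letting $v\to0$ yields $\ln x\le x-1$.

**Independence.** Drop Assumption 4, so that $S_1$ and $W_1$ may be dependent, while $U_1$ remains independent of the pair. Suppose that, for the given law of $(S_1,W_1)$, the conclusion of Theorem 1 holds for every $\pi^*$. We show that $S_1$ and $W_1$ must be independent.

For $a\in\mathbb R$ and $b>0$, take $Y_1=b(W_1-a)I+V$. The component densities are the indicators of two unit intervals, centred at $b(W_1-a)$ and at $0$. Given $(S_1,W_1)$, the response falls in both with probability $h(W_1)$, where $h(w)=\max\{1-b|w-a|,0\}$. On that event the fitted density equals one. Hence
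$$L=\mathbb E[I(1-h(W_1))]\ln u+\mathbb E[(1-I)(1-h(W_1))]\ln(1-u).$$
The derivative at $u=v$ equals $-\mathbb E[(I-v)h(W_1)]/[v(1-v)]$, and it must vanish. By piecewise linear interpolation, linear combinations of the functions $h$ approximate uniformly every continuous function of compact support. Therefore $\mathbb E[I\mid W_1]=v$ almost surely. Since $s$ was arbitrary, independence follows.

## 4. Conclusion

The robustness theorem of PPS follows from one expectation bound and the inequality $\ln x\le x-1$. The inequality is itself a consequence of the theorem, and the independence behind the bound is necessary if the conclusion is to hold for all outcome equations. For stationary ergodic data and a bounded continuous noise density, Wald's argument then gives strong consistency for the pseudo-true set, with no analysis of the HMM likelihood.
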